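# The Price of Memory in Online Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online estimators for the Cox model can match the pooled-data variance to first order, which leaves open what discarding the data costs. We measure this cost by deficiency, the number of subjects effectively lost relative to the information bound. Suppose that $N$ i.i.d. subjects arrive in batches of size $n$ and that $M\ge C\log N$ bits are kept between batches. In fixed dimension, under boundedness and nondegeneracy conditions and without smoothness assumptions, we prove that the minimax deficiency has order $N/\{M(M+n)\}$, up to an additive $O(\log^2N)$. The lower bound applies to every algorithm, including interactive ones that send $M$ bits in total across each batch boundary. For $M\le cN^{1/(2q)}$, it persists when the log-baseline hazard has $q$ derivatives bounded by one. The upper bound is attained in one pass, for known $N$, without estimating the baseline hazard. In particular, $O(\log N)$ bits suffice for efficient estimation and Wald inference at every batch size.

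## 1. Introduction

When survival records arrive over time or sit in different hospitals, the analyst may have to summarize each batch and move on. The Cox partial likelihood (Cox, 1972) resists such summaries, because it compares each failure with everyone still at risk, whichever batch they belong to.

Hu et al. (2026) address this with COLSA, which passes a sieve estimate and a Hessian from one batch to the next. Their main theorem states that the estimator is asymptotically efficient. For a log-baseline hazard of smoothness $q$, it uses a matrix with order $N^{2\nu}$ entries, where $\nu>1/(2q+2)$. How far can this storage be reduced? And for a given amount of storage, how close to the pooled analysis can any method come?

First-order asymptotics cannot answer the second question, since an efficient estimator may waste any $o(N)$ subjects. We therefore count the wasted subjects, following Hodges & Lehmann (1970). With $K=N/n$ batches and $M\ge C\log N$ bits, we show that under the conditions of Section 4.1 the smallest worst-case count has order
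$$
\frac{N}{M(M+n)}\asymp\begin{cases}N/M^2,& n\le M,\\ K/M,& n\ge M,\end{cases}
$$
up to an additive $O(\log^2N)$. The leading terms of the two bounds agree within a constant factor. For small batches the relative excess variance is $M^{-2}$. For large batches the exponent changes, and each batch boundary costs $1/M$ of a subject however large the batches are.

The obstruction is unknown censoring. The efficient score centers each failure at the mean covariate of its risk set, and covariate-dependent censoring can give this mean more detail than $M$ bits describe. A stretch of the stream then neither knows which linear summary of its failures will be needed nor has room to pass all of them on.

The matching estimator splits comparisons of survival times into dyadic scales and remembers each scale for a different length of time. When batches are large, it stores only a hash of its tables and uses the next batch to recover them.

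## 2. Related Work

**Online and Stochastic Cox Regression.** Wu et al. (2021) and Hu et al. (2026) update finite-dimensional approximations to the baseline hazard. Iashchinskaia & Gladin (2026) retain first-order efficiency with slightly more than $N^{1/4}$ risk-set groups, assuming sampling access to the stored data. Another approach samples the risk sets. At a null effect, $s$ controls per case give relative efficiency $s/(s+1)$ (Goldstein & Langholz, 1992). Tarkhan & Simon (2024) use mini-batch partial likelihoods, and Zeng et al. (2026) show that the resulting variance approaches the information bound as the mini-batch grows. This already suggests that first-order efficiency needs little memory. None of these works bounds the efficiency loss of arbitrary algorithms from below.

**Estimation under Memory Constraints.** Quan & Lin (2024) determine the memory needed for optimal rates in one-pass nonparametric regression. Wu, Wang & Deng (2026) find the minimax rate for streaming Gaussian mean estimation with finitely many states. Barnes et al. (2020) derive communication lower bounds from the Fisher information of a transcript. These results concern the leading order of the risk. In our problem even the leading constant is unaffected by the constraint.

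**Tools.** Our lower bound uses the van Trees argument (Gill & Levit, 1995) along a submodel that is least favorable at every point (van der Laan & Gruber, 2016). Its combinatorial ingredient is that inner products of independent high-entropy vectors do not concentrate, the principle behind the Gap-Hamming lower bound (Chakrabarti & Regev, 2012; Sherstov, 2012; Vidick, 2012). We prove the simple variance form that we need. The estimator draws on incomplete U-statistics (Blom, 1976), dyadic sketches (Cormode & Muthukrishnan, 2005), multilevel allocation (Giles, 2008), one-step estimation with sample splitting (Schick, 1986), and random binning (Slepian & Wolf, 1973).

## 3. Methodology

### 3.1. Problem Formulation

A record is $Z=(X,Y,\Delta)$, where $X\in\mathbb R^d$, $Y=\min(T^*,C^*)$ and $\Delta=\mathbf 1(T^*\le C^*)$. The event time $T^*$ has hazard $\lambda_0(t)e^{\beta_0^\top X}$. Follow-up ends at time 1, so $C^*\le1$. The $N=Kn$ records are i.i.d. with law $P$. Put
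$$
s_j(b,t)=E[X^{\otimes j}e^{b^\top X}\mathbf 1(Y\ge t)],\qquad \mu(t)=s_1(\beta_0,t)/s_0(\beta_0,t).
$$
The efficient score and information are
$$
\phi(Z)=\Delta\{X-\mu(Y)\}-\int_0^Y\{X-\mu(t)\}e^{\beta_0^\top X}\lambda_0(t)\,dt,\qquad \mathcal I=E\phi\phi^\top .
$$

An **$M$-bit online estimator** has a state in $\{0,1\}^M$. Each new state is a measurable function of the old state, the current batch, its index and a random seed independent of the data. The output depends on the last state and the seed. Computation within a batch is unrestricted, and $N$ is known.

An **$M$-bit linked protocol** is more general. Sites $1,\dots,K$ hold the batches and site $K+1$ holds no data. Neighboring sites exchange bits in either direction on a fixed schedule, with at most $M$ bits in total on each link. Each bit depends on the sender's batch, the bits it has seen and the seed. Site $K+1$ produces the output. An algorithm making $R$ passes in a fixed order with $M$ bits is a $2RM$-bit linked protocol.

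The **deficiency** $D(\tilde\beta)$ over a class $\mathcal P$ is the least $D$ such that
$$
N\,E_P(\tilde\beta-\beta_0)^{\otimes2}\preceq(1+D/N)\,\mathcal I^{-1}\qquad\text{for all }P\in\mathcal P .
$$
For $D=o(N)$, this corresponds to the information bound for about $N-D$ subjects.

### 3.2. Pairwise Scores at Dyadic Scales

For a vector $b$ and a weight function $w$ on $[0,1]$, define
$$
h_{b,w}(Z,Z')=\Delta\,w(Y)\,(X-X')\,e^{b^\top X'}\,\mathbf 1(Y'>Y).
$$
At $b=\beta_0$ this kernel has mean zero for every $w$. The efficient weight is $w_0=1/s_0(\beta_0,\cdot)$ (Lemma A.4).

The *cells* of level $l$ are the $2^l$ half-open dyadic intervals of $[0,1]$, with the last one closed. Let $I^-$ and $I^+$ be the left and right halves of a cell $I$. For any $L$,
$$
\mathbf 1(y'>y)=\sum_{l<L}\ \sum_{I\text{ of level }l}\mathbf 1(y\in I^-,\,y'\in I^+)+\mathbf 1(y'>y,\text{ both in one level-}L\text{ cell}).\tag{1}
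$$
Substitution gives $h_{b,w}=\sum_{l=0}^Lh^l_{b,w}$, where $h^L$ comes from the last term.

### 3.3. Online Multiscale Estimation

The tuning parameter is $J=2^{l_*}\in[\log N,N]$. The constants $A$, $A_1$ and $\kappa$ are specified in Section 4.1 and Appendix A.3. Write
$$
u=u(l)=|l-l_*|,\qquad \epsilon^{-2}=J\max(J,n),\qquad k_l=\lceil\epsilon^{-2}2^{-l+u/2}\rceil,\qquad R_l=\lceil k_l/n\rceil .
$$

Cut the stream into *epochs* at the positions $\lceil n2^{-j}\rceil$ and $n\lceil K2^{-j}\rceil$, $j\ge0$. Successive distinct cut points have ratios in $[3/2,2]$, so adjacent epochs have comparable lengths. Each epoch lies in the first batch or consists of whole batches. A *chunk* is the intersection of an epoch and a batch. Every epoch that starts after record 100 is divided into *cohorts*, and each cohort into *blocks* at every level, as follows.

| | Small batches ($n\le J$) | Large batches ($n>J$) |
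|---|---|---|
| $L$ | $2l_*$ | $l_*$ |
| Cohorts | the whole epoch | two: the odd and the even positions within chunks |
| Block at level $l<L$ | $k_l$ consecutive records | the cohort's records in $R_l$ consecutive chunks |
| Block at level $L$ | two consecutive records | the cohort's records in one chunk |

The last block may be shorter, and a final singleton joins its predecessor. Let $\operatorname{inv}(G)=G^{-1}$ if the least singular value of $G$ is at least $\kappa/2$, and $\operatorname{inv}(G)=0$ otherwise. Let $\operatorname{proj}_r$ be projection onto the centered ball of radius $r$.

**1. Pilot stage.** Split the preceding epoch into halves, and each half into disjoint consecutive pairs. On the first half, start at $b_1=0$ and iterate
$$
b_{i+1}=\operatorname{proj}_A\{b_i+h_{b_i,1}(\text{pair }i)/(\kappa i)\}.
$$
Call the result $b^\circ$. Let $\bar h(b)$ average $h_{b,1}$ over the pairs in the second half, and set
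$$
b=\operatorname{proj}_{2A}\{b^\circ+\operatorname{inv}(-\partial_b\bar h(b^\circ))\,\bar h(b^\circ)\}.
$$

Next, expand $s_0(b^\circ,t)$ by (1). For $l<L$, estimate the coefficients $E[e^{b^{\circ\top}X}\mathbf 1(Y\in I^+)]$ by averages over the first $k_l$ records of the second half, or all of them if there are fewer. For small batches, omit the last term of (1). For large batches, estimate it for record $i$ from the *other* cohort's records in the chunk of $i$. Clip the resulting function to $[A_1^{-1},A_1]$ and call its reciprocal $w_i$.

**2. Update stage.** For a cohort of $m$ records, put
$$
V=\sum_{l=0}^L\ \sum_{\text{level-}l\text{ blocks }\mathcal B}\ \frac1{|\mathcal B|-1}\sum_{i\ne j\in\mathcal B}h^l_{b,w_i}(Z_i,Z_j),\qquad
\hat\Gamma=-\frac1m\sum_i\partial_bh_{b,w_i}(Z_i,Z_{i'}).
$$
Here $i'$ is the partner of $i$ when the cohort is split into consecutive pairs; an unpaired record is omitted from $\hat\Gamma$. With $\tilde V$ the approximation to $V$ described next, the cohort's estimate is
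$$
\check\beta=b+\operatorname{inv}(\hat\Gamma)\,\tilde V/m .
$$
The output $\tilde\beta$ averages these estimates with weights proportional to cohort size. It is reset to zero if its norm exceeds $N$.

### 3.4. Implementation with Finite Memory

At level $l<L$, represent record $i$ by a table $v_i$ indexed by cells. It vanishes except at the cell $I\ni Y_i$, where it holds
$$
\Delta_iw_i(Y_i)\mathbf 1(Y_i\in I^-)\,(1,X_i)\quad\text{and}\quad e^{b^\top X_i}\mathbf 1(Y_i\in I^+)\,(1,X_i).
$$
Then $h^l_{b,w_i}(Z_i,Z_j)+h^l_{b,w_j}(Z_j,Z_i)=\langle v_i,v_j\rangle$, where $\langle\cdot,\cdot\rangle$ sums a fixed $\mathbb R^d$-valued bilinear map over cells. A block therefore needs only the running sum of its tables. Table entries are rounded independently and without bias to adjacent grid points.

- **Small batches.** The $r$-th record of a block to enter a cell is rounded to a multiple of $2^{-\lceil\log_2r\rceil}$, giving $\tilde v_i$. For $i<j$, use $\langle\tilde v_i,v_j\rangle$ in place of $\langle v_i,v_j\rangle$. Store the cell counts and the running sum of the $\tilde v_i$.
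- **Large batches.** Pairs within a chunk are computed exactly. Let $T_r$ be the sum of the $v_i$ in the block's $r$-th chunk. Round it to multiples of $\tau_l=(n2^{-l}/R_l)^{1/2}$, giving $\tilde T_r$. For $s<r$, replace $\langle T_s,T_r\rangle$ by
$$
\langle\tilde T_s,T_r\rangle-\langle\tilde T_s-T_s,T_s\rangle.\tag{2}
$$
The second term is computed while chunk $s$ is present. Between batches, keep only a random hash of all stored tables. Lemma A.8 gives the decoder.

The sums behind the pilot weights are rounded and stored in the same way. For large batches, no table rounding is used for cohorts inside the first batch or for their pilots.

All other stored quantities occupy $O(1)$ registers, with entries rounded toward zero to precision $N^{-10}$. These hold the pilots, the accumulators, and the records awaiting a partner together with their weight values and level-$L$ cells.

## 4. Theoretical Guarantees

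### 4.1. Regularity Conditions

Fix $d$ and a constant $A\ge A_0(d)$, where $A_0(d)$ is sufficiently large. Let $\mathcal P$ consist of the Cox laws satisfying:

(C1) $|X|\le A$ and $|\beta_0|\le A$.

(C2) $\lambda_0$ is measurable and $\lambda_0\le A$ on $[0,1]$.

(C3) $T^*$ and $C^*$ are independent given $X$, and $P(Y=1\mid X)\ge1/A$.

(C4) The least eigenvalue of $\mathcal I$ is at least $1/A$.

Censoring may depend on the covariates and may have atoms. Below, $c$ and $C$ denote positive constants depending only on $d$ and $A$, and $N$ exceeds such a constant.

### 4.2. Main Results

**Theorem 4.1** (Lower Bound). *For every batch size $n$ and every $M\ge\log N$, each $M$-bit linked protocol satisfies*
$$
D(\tilde\beta)\ge \frac{cN}{M(M+n)}-C
$$
*over $\mathcal P$. This holds already over laws with $X$ uniform on $[-1,1]^d$, infinitely differentiable $\log\lambda_0$, and censoring density on $(0,1)$ between two absolute positive constants.*

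*Moreover, for each integer $q\ge1$ there are $c_q,C_q>0$ with the following property. If $M\le c_qN^{1/(2q)}$ and $N\ge C_qM(M+n)$, then $D(\tilde\beta)\ge cN/\{M(M+n)\}$ even over the subclass with $\max_{0\le j\le q}\|(\log\lambda_0)^{(j)}\|_\infty\le1$.*

**Theorem 4.2** (Matching Upper Bound and Inference). *There is $C_0=C_0(d,A)$ such that, for every $n$ and $M\ge C_0\log N$, a choice $J\asymp\min(M,N)$ makes the estimator of Section 3 an $M$-bit online estimator with*
$$
D(\tilde\beta)\le\frac{CN}{M(M+n)}+C\log^2N
$$
*over $\mathcal P$. For each $P\in\mathcal P$ and any such sequences $n$ and $M$, we have $\sqrt N(\tilde\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$, and the last cohort's $\hat\Gamma$ converges to $\mathcal I$ in probability.*

**Remark (Required Memory).** Losing at most $D\ge C\log^2N$ subjects takes order $\min\{\sqrt{N/D},\,K/D\}$ bits, whenever this quantity exceeds $C\log N$. In this range, interaction saves at most a constant factor in bits per link. Order $\log N$ bits are also necessary for mean squared error $O(1/N)$: given the seed, the output takes at most $2^M$ values, so its risk under a uniform prior on one coefficient is at least $c4^{-M}$.

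**Remark (Comparison with COLSA).** For the conclusion of Theorem 4.2 of Hu et al. (2026), storage can be reduced from order $N^{2\nu}$ numbers to $O(\log N)$ bits, and hazard smoothness can be dropped. Conversely, consider their default $\nu=0.2$ with $O(\log N)$ bits per entry and bounded batch size. Every algorithm with that storage has deficiency at least of order $N^{0.2}/\log^2N$ over $\mathcal P$.

## 5. Conclusion

Under (C1)–(C4), keeping $M\ge C\log N$ bits between batches costs order $N/\{M(M+n)\}$ subjects, up to an additive $O(\log^2N)$. We have not determined whether this additive term is needed. We also leave open the deficiency over a fixed smoothness ball when $M\gg N^{1/(2q)}$, and under smooth censoring.

The estimator is designed to establish the limit and has not been evaluated numerically. Its large-batch decoder searches a list of size $2^{O(J)}$. Omitting the hash removes this search and uses $O(J\log N)$ bits.

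## A. Proof of Main Theorems

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|w\|$ for the $L^2[0,1]$ norm of a function. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats.

### A.1. Technical Details for the Lower Bound

The symbols $J$ and $m$ are defined afresh in A.1–A.2. For constants $c_0,a_0\in(0,1]$ and $C_1\ge1$ chosen below, let
$$
J=\lceil C_1M\rceil,\qquad m=\text{the least multiple of }n\text{ that is at least }2J/c_0,\qquad a=a_0\sqrt{J/m}.
$$
Fix a smooth $\varphi:\mathbb R\to[-1,1]$, supported in $(0,1)$, with integral zero, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. For $\sigma\in\{\pm1\}^J\cup\{0\}$, put
$$
f_\sigma(t)=\frac aJ\sum_{j=1}^J\sigma_j\varphi(Jt-j+1).
$$
Take $a_0$ small enough that $|f_\sigma|,|f'_\sigma|\le1/12$. Let $X$ be uniform on $[-1,1]^d$, with first coordinate $x$, and let
$$
P(C^*\ge t\mid X)=e^{-t}\{1+3xf_\sigma(t)\},\qquad 0\le t\le1 .
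$$
The censoring density on $(0,1)$ is $e^{-t}(1+3xf_\sigma-3xf_\sigma')\in[1/(2e),3/2]$. Define
$$
F(\theta,\Lambda,y)=\frac{\int_{-1}^1x(1+3xy)\exp(\theta x-\Lambda e^{\theta x})\,dx}{\int_{-1}^1(1+3xy)\exp(\theta x-\Lambda e^{\theta x})\,dx}.
$$
For $|y|\le1/12$ this function is smooth, $|F|\le1$, and $F(0,\Lambda,y)=y$. For $|\theta|\le1$, let $g_{\theta,\sigma}$ solve
$$
\partial_\theta g_{\theta,\sigma}=-\mu_{\theta,\sigma},\qquad
\mu_{\theta,\sigma}(t)=F\Big(\theta,\int_0^te^{g_{\theta,\sigma}},f_\sigma(t)\Big),\qquad g_{0,\sigma}=0.\tag{3}
$$
The right side is bounded and locally Lipschitz on $C[0,1]$. Hence there is a unique solution, and $|g_{\theta,\sigma}|\le|\theta|$. Let $P_{\theta,\sigma}$ be the law with this censoring, $\beta_0=(\theta,0,\dots,0)$ and $\log\lambda_0=g_{\theta,\sigma}$.

**Lemma A.1** (Properties of the family). *Uniformly in $|\theta|\le1$, $\sigma$, $a$ and $J$:*

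1. *$P_{\theta,\sigma}\in\mathcal P$, the matrix $\mathcal I$ is diagonal, and the score $\ell_\sigma$ for $\theta$ is the first coordinate of $\phi$.*
2. *$\ell_\sigma=\ell_0-\Delta f_\sigma(Y)+r_\sigma$, where $|r_\sigma|\le C(|\theta|+1/J)\,a/J$.*
3. *$dP_{\theta,\sigma}/dP_{\theta,0}$ is $1+O(a)$ everywhere and $1+O(a/J)$ on $\{\Delta=1\}$.*
4. *$\|g_{\theta,\sigma}^{(j)}\|_\infty\le C_j|\theta|(1+aJ^{j-1})$ for every $j\ge1$.*

*Proof.* (1) Given $Y\ge t$, the coordinates of $X$ are independent and their joint density is bounded above and below. This remains true after tilting by $e^{\theta x}$. Since $\mathcal I$ integrates the tilted covariance against $s_0\lambda_0$, it is diagonal and satisfies (C4). Conditions (C1)–(C3) are immediate. By the definition of $F$, the first coordinate of $\mu$ is $\mu_{\theta,\sigma}$. Differentiate the log-likelihood $\Delta\{\theta x+g_{\theta,\sigma}(Y)\}-\int_0^Ye^{\theta x+g_{\theta,\sigma}}$ and use (3) to identify the score.

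(2) Gronwall's inequality gives $\|g_{\theta,\sigma}-g_{\theta,0}\|_\infty\le C|\theta|a/J$. As $\partial_yF=1+O(|\theta|)$, it follows that $\mu_{\theta,\sigma}-\mu_{\theta,0}=f_\sigma+O(|\theta|a/J)$. Therefore
$$
\ell_\sigma-\ell_0=-\Delta f_\sigma(Y)+\int_0^Yf_\sigma+O(|\theta|a/J).
$$
The integral has absolute value at most $a/J^2$, because each bump integrates to zero.

(3) By the same Gronwall bound, the event-time factors of the likelihood have ratio $1+O(a/J)$. The censoring factor has ratio $1+3xf_\sigma$ for failures and at $Y=1$, and $1+3xf_\sigma-3xf_\sigma'$ otherwise.

(4) Put $u_j=1+aJ^{j-1}$. Then $u_iu_j\le3u_{i+j}$ and $|f_\sigma^{(j)}|\le C_ju_j$. If the claim holds below order $j$, the $i$-th derivative of $\int_0^te^{g_{\theta,\sigma}}$ is $O(u_i)$ for $1\le i\le j$. The chain rule gives $|\mu_{\theta,\sigma}^{(j)}|\le C_ju_j$. Integrating (3) in $\theta$ completes the induction. ∎

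**Lemma A.2** (Inner products). *Let $\sigma,\omega\in\{\pm1\}^r$ be independent, with entropies $r\log2-d_1$ and $r\log2-d_2$. Then*
$$
E\operatorname{Var}(\sigma^\top\omega\mid\sigma)\ge r/11-2(d_1+d_2).
$$

*Proof.* Assume $r\ge1$ and let $\Sigma_1,\Sigma_2$ be the covariance matrices. The left side equals $E\sigma^\top\Sigma_2\sigma\ge\operatorname{tr}\Sigma_1\Sigma_2$. Adding independent uniform noise on $[-1,1]^r$ gives differential entropy $2r\log2-d_i$ and covariance $\Sigma_i+\mathrm{Id}/3$. The Gaussian maximum-entropy bound (Cover & Thomas, 2006) yields
$$
\det(\Sigma_i+\mathrm{Id}/3)^{1/r}\ge\frac8{\pi e}e^{-2d_i/r}.
$$
Using $\operatorname{tr}\Sigma_i\le r$ and then the arithmetic–geometric mean inequality,
$$
\operatorname{tr}\Sigma_1\Sigma_2+\frac{7r}9\ge\operatorname{tr}\{(\Sigma_1+\mathrm{Id}/3)(\Sigma_2+\mathrm{Id}/3)\}\ge r\Big(\frac8{\pi e}\Big)^2e^{-2(d_1+d_2)/r}.
$$
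Finally, $e^{-z}\ge1-z$ and $7/9+1/11<(8/\pi e)^2<1$. ∎

A *segment* consists of $m$ consecutive records. A *rectangle* is the intersection of an event determined by the segment and an event determined by the other records.

**Lemma A.3** (Information lost in a segment). *The constants $c_0,a_0,C_1$ and $h_0\in(0,1]$ can be chosen so that the following holds. Fix $|\theta|\le h_0$, suppose $m\le N$, draw $\sigma$ uniformly from $\{\pm1\}^J$, and sample from $P_{\theta,\sigma}$. Let $\Pi$ be a statistic with at most $4^M$ values whose level sets are rectangles. Then the segment score $S_\sigma=\sum_{i=1}^m\ell_\sigma(Z_i)$ satisfies*
$$
E\operatorname{Var}(S_\sigma\mid\sigma,\Pi)\ge c/M .
$$

*Proof.* Write $P_\sigma=P_{\theta,\sigma}$ and $Q=P_{\theta,0}$, and put
$$
T=\sum_{i=1}^m\Delta_if_\sigma(Y_i),\qquad s^2=ma^2/J^2=a_0^2/J .
$$
Let $\Theta$ consist of $\Pi$ and the nearest multiple of $1/J$ to $S_0$. Its level sets are rectangles. Since $\ell_0$ is bounded and $M\ge\log N$,
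$$
\mathsf H(\Theta)\le2M\log2+\log(CmJ)\le CM
$$
under any law. We show that $T$ cannot be predicted accurately from $(\sigma,\Theta)$.

*Step 1: a nearby law with fair signs.* Under $Q$, the failure subdensity is bounded below. For an absolute $c_0$, we can therefore choose sets $E_j^\pm$ of failure records, with times in the support of the $j$-th bump, such that $Q(E_j^\pm)=c_0/J$ and $f_\sigma(Y)=\pm a\sigma_j/J$ on $E_j^\pm$. Put $E_j=E_j^+\cup E_j^-$.

Let $P'_\sigma$ agree with $P_\sigma$ outside $\bigcup_jE_j$ and equal $P_\sigma(E_j)Q(\cdot\mid E_j)$ on each $E_j$. Let $\mathbb P$ be the original joint law of $\sigma$ and the data. Obtain $\mathbb P'$ by drawing the segment from $P_\sigma'$ instead. Lemma A.1(3) gives $dP_\sigma'/dP_\sigma=1+O(a/J)$, so
$$
\chi^2(\mathbb P'\,\|\,\mathbb P)\le(1+Ca^2/J^2)^m-1\le Cs^2.\tag{4}
$$
Steps 2 and 3 take place under $\mathbb P'$.

*Step 2: reflection.* Let $W_0$ list the segment in order, replacing every record in $E_j$ by the label $j$. Given $(\sigma,W_0)$, the hidden records are independent with laws $Q(\cdot\mid E_j)$. These laws do not involve $\sigma$, and they give fair signs $\pm$.

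For each $j$, the partial sums of $\mathbf 1_{E_j^+}(Z_i)-\mathbf 1_{E_j^-}(Z_i)$ form, given $\sigma$, a lazy symmetric walk. It moves with probability at least $c_0/J$. Put $t=\lfloor\sqrt{c_0m/(2J)}\rfloor\ge1$. If continued indefinitely, the walk reaches $\pm t$ in expected time at most $t^2J/c_0\le m/2$. The set $\mathcal A$ of walks that do so within the segment thus has $E'|\mathcal A|\ge J/2$.

For $j\in\mathcal A$, let $\omega_jt$ be the first of the two levels reached. Multiply the signs of walk $j$ up to this hitting time by $\omega_j$, and leave all other signs unchanged. Let $W$ consist of $W_0$ and the resulting signs.

The variable $W$ determines $\mathcal A$ and the hitting times. Each of its values corresponds to exactly $2^{|\mathcal A|}$ equally likely sign sequences, one for each $\omega$. Thus $\omega$ is uniform given $W$, and
$$
T=\frac{at}J\sum_{j\in\mathcal A}\sigma_j\omega_j+\text{a function of }(\sigma,W).\tag{5}
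$$

*Step 3: entropy.* Given $W$, the segment is independent of the pair consisting of $\sigma$ and the other records. Conditioning on a rectangle preserves this independence. Hence $\sigma$ and $\omega$ are independent given $(W,\Theta)$.

The pair $(\sigma,W_0)$ has the same law under $\mathbb P$ and $\mathbb P'$. By Lemma A.1(3),
$$
\mathsf I(\sigma;W)=\mathsf I(\sigma;W_0)\le m\max_\sigma\mathrm{KL}(P_\sigma\|Q)\le Cma^2=Ca_0^2J.
$$
Given $(W,\Theta)$, the expected entropy deficit of $\omega$ is at most $\mathsf H(\Theta)$. That of $(\sigma_j)_{j\in\mathcal A}$ is at most the expected deficit of all of $\sigma$, which is at most $\mathsf I(\sigma;W)+\mathsf H(\Theta)$. Apply Lemma A.2 conditionally and average:
$$
E'\operatorname{Var}'\Big(\sum_{j\in\mathcal A}\sigma_j\omega_j\Bigm|\sigma,W,\Theta\Big)\ge\frac J{22}-Ca_0^2J-CM\ge\frac J{44},
$$
for $a_0$ small and $C_1$ large. Since $t^2\ge c_0m/(8J)$, (5) implies that every function $\hat T$ of $(\sigma,\Theta)$ satisfies
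$$
E'(T-\hat T)^2\ge c_1s^2,\qquad c_1=c_0/352 .
$$

*Step 4: return to the original law.* Take $\hat T=E[T\mid\sigma,\Theta]$ under $\mathbb P$. Given $\sigma$, $T$ is a sum of $m$ independent terms bounded by $a/J$. Hence $\|T-\hat T\|_4\le2\|T-E[T\mid\sigma]\|_4\le Cs$. By (4) and Cauchy–Schwarz,
$$
E(T-\hat T)^2\ge c_1s^2-Cs^3 .
$$
The map $U\mapsto\{E\operatorname{Var}(U\mid\sigma,\Theta)\}^{1/2}$ is a seminorm. Its value at $S_0$ is at most $1/J$, and its value at $\sum_ir_\sigma(Z_i)$ is at most $C(h_0+1/J)s$. Lemma A.1(2) gives
$$
\{E\operatorname{Var}(S_\sigma\mid\sigma,\Theta)\}^{1/2}\ge s\sqrt{c_1-Cs}-1/J-C(h_0+1/J)s\ge\tfrac12\sqrt{c_1}\,s
$$
for $h_0$ small and $N$, hence $J$, large. Conditioning on $\Pi$ instead of $\Theta$ can only increase the expected variance. As $s^2\asymp1/M$, the lemma follows. ∎

### A.2. Proof of Theorem 4.1

Draw $\sigma$ uniformly. Independently, draw $\theta$ from $\varpi(\theta)=h^{-1}\cos^2\{\pi\theta/(2h)\}$ on $[-h,h]$, where $h\le h_0$. This prior has Fisher information $\pi^2/h^2$. Put $\iota=\mathcal I_{11}(P_{\theta,\sigma})\in[c,C]$.

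Since $\mathcal I$ is diagonal, $E[N\iota(\tilde\beta_1-\theta)^2]\le1+D/N$. Fix a seed for which this inequality still holds, and set
$$
U=\sum_{i=1}^N\ell_\sigma(Z_i)+\frac{\varpi'(\theta)}{\varpi(\theta)}.
$$
Integration by parts gives $E[(\tilde\beta_1-\theta)U]=1$. Also, $E[U^2\mid\theta,\sigma]=N\iota+(\varpi'/\varpi)^2$. Expanding a square yields
$$
E[N\iota(\tilde\beta_1-\theta)^2]-1=E\frac{\{N\iota(\tilde\beta_1-\theta)-U\}^2}{N\iota}-E\frac{(\varpi'/\varpi)^2}{N\iota}.
$$
Consequently,
$$
D\ge c\,E\{N\iota(\tilde\beta_1-\theta)-U\}^2-C/h^2.\tag{6}
$$

Group the sites into $\lfloor N/m\rfloor$ segments and a possible remainder. Let $\Pi^*$ contain all bits on the links between groups and on the link to site $K+1$. The output is a function of $\Pi^*$.

A proposed value of $\Pi^*$ occurs exactly when every group, fed the proposed incoming bits, sends the proposed outgoing bits. This is an intersection of one condition on each group's data, and that condition involves only the group's two boundary links. Thus the groups are independent given $(\theta,\sigma,\Pi^*)$. The conditional law of a segment depends on $\Pi^*$ only through the bits $\Pi$ on its own boundaries. There are at most $2M$ such bits, and the same argument shows that the level sets of $\Pi$ are rectangles.

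Conditional variances therefore add, and Lemma A.3 gives
$$
E\{N\iota(\tilde\beta_1-\theta)-U\}^2\ge E\operatorname{Var}(U\mid\theta,\sigma,\Pi^*)\ge c\lfloor N/m\rfloor/M .
$$
Since $m\asymp M+n$, (6) becomes
$$
D\ge\frac{cN}{M(M+n)}-\frac C{h^2}.
$$
Taking $h=h_0$ proves the first assertion.

For the second, take $h=C_2\{M(M+n)/N\}^{1/2}$, with $C_2$ large enough that the negative term is at most half the positive one. Then $ha\le CM/\sqrt N$. Lemma A.1(4) bounds the derivatives of $g_{\theta,\sigma}$ of orders $0,\dots,q$ by $C_q'(h+M^q/\sqrt N)$. For suitable $c_q$ and $C_q$, this is at most one and $h\le h_0$. ∎

### A.3. Technical Details for the Estimator

We return to the notation of Section 3. Choose $A_1\ge1$ so that $A_1^{-1}\le s_0(b,t)\le A_1$ for all $P\in\mathcal P$, $|b|\le2A$ and $t\in[0,1]$. Call $w$ *admissible* if it takes values in $[A_1^{-1},A_1]$. For independent records $Z,Z'$, define
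$$
\Psi(b,w)=Eh_{b,w}(Z,Z'),\qquad\Gamma=-\partial_b\Psi,\qquad B(b,w)=E[h_{b,w}(Z,Z')\{\phi(Z)+\phi(Z')\}^\top].
$$
These maps are linear in $w$. The failure subdensity is bounded, so they and their $b$-derivatives up to order three are bounded by $C\|w\|$ on $|b|\le2A$.

**Lemma A.4** (Population identities). *There is $\kappa=\kappa(d,A)>0$ such that, for admissible $w$ and $|b|\le2A$,*
$$
\Psi(\beta_0,w)=0,\qquad B(\beta_0,w)=\Gamma(\beta_0,w)\succeq\kappa\,\mathrm{Id},\qquad(b-\beta_0)^\top\Psi(b,w)\le-\kappa|b-\beta_0|^2 .
$$
*Moreover, $\Gamma(\beta_0,w_0)=\mathcal I$ and $E[h_{\beta_0,w_0}(Z,Z')+h_{\beta_0,w_0}(Z',Z)\mid Z]=\phi(Z)$.*

*Proof.* By conditional independence of censoring,
$$
\mathcal M(t)=\Delta\mathbf 1(Y\le t)-\int_0^{t\wedge Y}e^{\beta_0^\top X}\lambda_0
$$
is a counting-process martingale. Taking expectations with its compensator gives
$$
\Psi(b,w)=\int_0^1w\,s_0(\beta_0,t)s_0(b,t)\{\nabla\log s_0(\beta_0,t)-\nabla\log s_0(b,t)\}\lambda_0\,dt\tag{7}
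$$
and
$$
E[h_{\beta_0,w}(Z,Z')+h_{\beta_0,w}(Z',Z)\mid Z]=\int_0^1w\,s_0(\beta_0,t)\{X-\mu(t)\}\,d\mathcal M(t).
$$
At $w_0$ the last integral is $\phi$. Let $\Sigma(b,t)=\nabla^2\log s_0(b,t)$, the covariance of $X$ in the tilted risk set. Differentiation of (7) and the martingale isometry show that
$$
\Gamma(\beta_0,w)=\int_0^1w\,s_0(\beta_0,t)^2\,\Sigma(\beta_0,t)\lambda_0\,dt=B(\beta_0,w).
$$
This equals $\mathcal I$ at $w_0$, and it dominates $A_1^{-2}\mathcal I$ for admissible $w$. The tilted laws have uniformly bounded density ratios, so $\Sigma(b,t)\succeq c\Sigma(\beta_0,t)$. Integrating $\Sigma$ from $\beta_0$ to $b$ in (7) gives the remaining inequality. ∎

We first analyze an *ideal* algorithm, which retains its rounded tables without hashing, compares times exactly, and omits the final reset. Register rounding contributes $O(N^{-8})$ to each accumulated sum. It is absorbed in the remainders below and is not displayed.

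Fix a cohort $\mathcal C$ of size $m$, and write
$$
\eta=m^{-1/2}+\epsilon,\qquad\delta=b-\beta_0,\qquad\bar w=\frac1m\sum_{i\in\mathcal C}w_i,\qquad\Phi_{\mathcal C}=\sum_{i\in\mathcal C}\phi(Z_i).
$$
Let $\mathcal G$ be generated by the records outside $\mathcal C$ and the randomization of its pilot. Then $b$ and all $w_i$ are $\mathcal G$-measurable, while the cohort is independent of $\mathcal G$. Since $2^{-l}/k_l\le\epsilon^22^{-u/2}$,
$$
\sum_{l<L}\{2^{-l}(m^{-1}+k_l^{-1})\}^{1/2}\le C\eta.\tag{8}
$$

**Lemma A.5** (Pilot accuracy). *Let $\delta_0=\Gamma(\beta_0,1)^{-1}\bar h(\beta_0)$. For each fixed $p\ge2$,*
$$
\|\delta\|_p\le C_pm^{-1/2},\qquad\|\delta-\delta_0\|_p\le C_p/m,\qquad E\|w_i-w_0\|^2\le C\eta^2 .
$$
*In particular, $|E\delta|\le C/m$.*

*Proof.* Put $z_i=|b_i-\beta_0|^2$. By Lemma A.4,
$$
z_{i+1}\le(1-2/i)z_i+\zeta_i/i+C/i^2,
$$
where the $\zeta_i$ are martingale differences with $|\zeta_i|\le C\sqrt{z_i}$. Multiply by $i(i-1)$ and sum:
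$$
k(k-1)z_{k+1}\le\sum_{i=2}^k(i-1)\zeta_i+Ck .
$$
Let $R=\max_ii\|z_i\|_p$. Burkholder's inequality bounds the $L^p$ norm of the sum by $C_p(\sum_{i\le k}i^2\|\zeta_i\|_p^2)^{1/2}\le C_pk\sqrt R$. Thus $R\le C_p(\sqrt R+1)$, and $\|b^\circ-\beta_0\|_p\le C_pm^{-1/2}$.

The second half of the pilot epoch is independent of $b^\circ$. Hence $G^\circ=-\partial_b\bar h(b^\circ)$ differs from $\Gamma(\beta_0,1)$ by $O(m^{-1/2})$ in every $L^p$. Taylor's formula gives
$$
\bar h(b^\circ)=\bar h(\beta_0)-G^\circ(b^\circ-\beta_0)+O(|b^\circ-\beta_0|^2).
$$
By Markov's inequality, the cutoff in $\operatorname{inv}$ and the final projection are active with probability smaller than every fixed power of $1/m$. All quantities are bounded. Substituting the Taylor formula into the definition of $b$ therefore proves the first two bounds. The bound on $E\delta$ follows from $E\delta_0=0$.

For the weights, condition on $b^\circ$. The level-$l$ coefficients are estimated without bias from $k\ge c\min(k_l,m)$ records. The variances of their sums total $O(k)$ over all cells. Rounding adds at most $k$ for small batches. When used for large batches, it adds at most $(R_l+1)2^l\tau_l^2\le2n\le Ck$. The expected squared $L^2$ error at level $l$ is thus at most $C2^{-l}/k$, and (8) sums the square roots of these errors.

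A single record's contribution to the last term of (1) has $L^2$ norm at most $C2^{-L/2}$. Omitting that term for small batches costs $C/J=C\epsilon$. Estimating it for large batches costs $C\{J\min(n,m)\}^{-1/2}\le C\eta$. Finally, $s_0$ is Lipschitz in $b$, and so is the clipped reciprocal in its argument. ∎

**Lemma A.6** (Table rounding). *Given the data and the pilot, the rounding errors of different blocks are independent and centered. The error of a level-$l$ block has unconditional second moment at most $C2^{-l}$.*

*Proof.* Each error is linear in that block's centered rounding variables, which proves the first statement. Let the block have $k$ records.

*Small batches.* Let $n_I$ be the count in cell $I$, and put $p_I=P(Y\in I)$ and $p_I^*=P(\Delta=1,Y\in I)\le C2^{-l}$. Suppose record $i$ is the $r$-th arrival in $I$. Zero entries are not changed by rounding, so for $Y_j\in I$,
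$$
|\langle\tilde v_i-v_i,v_j\rangle|\le C(\Delta_i+\Delta_j)/r.
$$
For $Y_j\notin I$ this term vanishes. Given all cell labels, a record in $I$ is a failure with probability $p_I^*/p_I$. Orthogonality in $i$, Cauchy–Schwarz in $j$, and $\sum_rr^{-2}<\infty$ bound the second moment by
$$
\frac C{(k-1)^2}\sum_{I:p_I>0}\frac{p_I^*}{p_I}E[n_I(n_I-1)]\le C\sum_Ip_I^*p_I\le C2^{-l}.
$$

*Large batches.* Only cohorts beyond the first batch need attention. Given the pilot, the tables $T_r$ are i.i.d. functions of their batches. Changing one record changes $T_r$ by $O(1)$ in $\ell_1$ norm. This is immediate for a cohort member. A record of the other cohort changes each of at most $n$ weights by $O(1/n)$ uniformly. The Efron–Stein inequality therefore gives, conditionally on the pilot,
$$
E|T_r-ET_r|^2\le Cn.\tag{9}
$$
If the block has $R\le R_l$ chunks, then $k\ge Rn/3$. By (2), its error is
$$
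\frac1{k-1}\sum_s\Big\langle\tilde T_s-T_s,\ \sum_{r>s}(T_r-T_s)\Big\rangle .
$$
Coordinates are rounded independently, so the second moment is at most $Ck^{-2}\tau_l^2R^3n\le C2^{-l}$. ∎

**Lemma A.7** (Score approximation). *The vector $G=\tilde V-m\Psi(b,\bar w)$ satisfies*
$$
E[G\mid\mathcal G]=0,\qquad E[G\Phi_{\mathcal C}^\top\mid\mathcal G]=mB(b,\bar w),\qquad\|G-\Phi_{\mathcal C}\|_2\le C\sqrt m\,\eta .
$$

*Proof.* In a block of size $k$, each record is the first argument of exactly $k-1$ terms. The two identities follow by linearity in $w$ and Lemma A.6.

For the norm bound, condition on $\mathcal G$. Decompose $h^l_{b,w}(Z,Z')$ into its mean, its centered projections $\psi^l_{b,w}(Z)$ and $\chi^l_{b,w}(Z')$, and a degenerate remainder. Put $\psi=\sum_l\psi^l$. The linear part of $G$ is
$$
\sum_{i\in\mathcal C}\Big\{\psi_{b,w_i}(Z_i)+\sum_l\chi^l_{b,w_{il}}(Z_i)\Big\},\tag{10}
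$$
where $w_{il}$ averages the weights of the other members of the level-$l$ block of $i$.

The bounded failure subdensity gives $\|\psi_{b,w}(Z)\|_2\le C\|w\|$ and
$$
|\chi^l_{b,w}|\le C\max_I\int_I|w|\le C2^{-l/2}\|w\|.
$$
The same bounds hold for the $b$-derivatives. When $b=\beta_0$ and all weights equal $w_0$, (10) equals $\Phi_{\mathcal C}$ by Lemma A.4. Its summands are conditionally independent and centered. Lemma A.5 therefore shows that (10) is within $C\sqrt m\eta$ of $\Phi_{\mathcal C}$ in $L^2$.

The kernel $h^l$ is bounded and vanishes unless a failure shares a level-$l$ cell with the other record. This has probability at most $C2^{-l}$. Degenerate terms from different unordered pairs are orthogonal, so each block contributes second moment at most $C2^{-l}$. Lemma A.6 gives the same bound for rounding.

There are $O(1+m/k_l)$ blocks at level $l<L$. At level $L$ there are $O(m)$ blocks for small batches and $O(1+m/n)$ for large batches. Orthogonality within levels, the triangle inequality across levels, and (8) complete the proof. ∎

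**Lemma A.8** (Memory). *The ideal algorithm can be reproduced using $O(J)$ bits, except on an event of probability $O(N^{-8})$.*

*Proof.* Register contents are polynomially bounded in $N$, so they take $O(\log N)=O(J)$ bits. A comparison involving a stored time can be wrong only if a failure lies within $O(N^{-10})$ of another observed time. This has probability $O(N^{-8})$. At each level, only $O(1)$ tables are stored: the current pilot, the next pilot and the running sums.

*Small batches.* A table summarizes $k\le k_l+1$ records. There are at most $\binom{k+2^l}k$ count vectors. Given its count $n_I$, a cell has at most $(1+n_I)^C$ possible rounded sums. Also,
$$
\prod_I(1+n_I)\le(1+k/2^l)^{2^l}\le\binom{k+2^l}k .
$$
The table therefore needs at most
$$
C\min(k_l,2^l)\{1+|\log(k_l/2^l)|\}\le CJ2^{-u/2}(1+u)
$$
bits. The sum over levels is $O(J)$.

*Large batches.* By (9) and Cauchy–Schwarz, a chunk table has expected $\ell_1$ distance at most $C\sqrt{nJ}$ from its mean given the pilot. This distance changes by $O(1)$ when one record changes. McDiarmid's inequality bounds the probability of exceeding the expectation by $z$ by $e^{-cz^2/n}$. Since $J\ge\log N$, the distance is at most $C\sqrt{nJ}$ except with probability $N^{-10}$. Given $b^\circ$, the same holds for a pilot table formed from all or part of a later batch. A union bound covers the $O(N\log N)$ tables used here.

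When a batch arrives, form its own version of each stored table and rescale it to the number of records that the stored table summarizes. A stored table is a sum of at most $R_l+1$ rounded contributions. On the event above, it lies within $\ell_1$ distance
$$
CR_l(\sqrt{nJ}+2^l\tau_l)\le CR_l\sqrt{nJ}
$$
of this prediction. As $R_l\le C2^{3u/2}$, the radius is at most $C2^l2^{3u}$ in units of $\tau_l$.

An $\ell_1$ ball of radius $\rho$ in $\mathbb R^r$ contains at most $\{C(1+\rho/r)\}^r$ integer points. Here $r\asymp2^l$. The logarithm of the number of candidates over all levels is thus at most
$$
C\sum_{l<l_*}2^l(1+u)\le CJ .
$$
First list the candidate pilot tables. For each candidate, compute the weights and list the candidate running sums. This produces at most $2^{C'J}$ candidates for the entire collection of tables, using only the registers and the new batch.

Store the value of a uniformly random hash function, specified by the seed, with $\lceil C'J+10\log_2N\rceil$ output bits. In the ideal run, the lists are independent of the hash. At each boundary, a false candidate therefore matches with probability at most $N^{-10}$. Choose the matching candidate, and output zero if decoding fails. A union bound and induction over batches finish the proof. ∎

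### A.4. Proof of Theorem 4.2

We may assume $M\le N$, since at $M=N$ the claimed bound is already $O(\log^2N)$. By Lemma A.8, for $C_0$ large there is a power of two $J\asymp M$ in $[\log N,N]$ for which the algorithm uses at most $M$ bits. Then $\epsilon^{-2}\asymp M(M+n)$.

Consider the ideal algorithm. Let $\Phi=\sum_{\mathcal C}\Phi_{\mathcal C}$ and $\rho_{\mathcal C}=m(\check\beta-\beta_0)-\mathcal I^{-1}\Phi_{\mathcal C}$. We claim that
$$
\|\rho_{\mathcal C}\|_2\le C\sqrt m\,\eta,\qquad|E\rho_{\mathcal C}\Phi^\top|\le C\sqrt m\,\eta.\tag{11}
$$
The second bound is stronger than what Cauchy–Schwarz gives. It is what makes the excess variance quadratic in $\epsilon$.

**Expansions.** Put
$$
\Gamma_*=\Gamma(\beta_0,\bar w),\qquad H=\operatorname{inv}(\hat\Gamma),\qquad\Xi=\hat\Gamma-\Gamma(b,\bar w),\qquad\xi=(\delta,\Xi).
$$
Let $\Xi_0$ be the sum defining $\hat\Gamma$, evaluated at $(\beta_0,w_0)$ and centered, and let $\xi_0=(\delta_0,\Xi_0)$. Given $\mathcal G$, the pairs in $\hat\Gamma$ are independent and $\Xi$ has mean $O(1/m)$. With Lemma A.5, this gives
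$$
\|\xi\|_p+\|\xi_0\|_p\le C_pm^{-1/2},\qquad\|\xi-\xi_0\|_2\le C\eta m^{-1/2}.\tag{12}
$$
Lemma A.4 and Taylor's formula yield
$$
H=\Gamma_*^{-1}+\mathcal H_{\bar w}(\xi)+O(|\xi|^2),\qquad\delta+H\Psi(b,\bar w)=\mathcal Q_{\bar w}(\xi)+O(|\xi|^3).\tag{13}
$$
Here $\mathcal H_w$ is linear and $\mathcal Q_w$ is homogeneous quadratic. Their coefficients are bounded and Lipschitz in admissible $w$. The cutoff in $\operatorname{inv}$ is inactive for small $|\xi|$, and for larger $|\xi|$ the expansions hold by boundedness.

**Size of the remainder.** Write
$$
\rho_{\mathcal C}=m\{\delta+H\Psi(b,\bar w)\}+(H-\Gamma_*^{-1})\Phi_{\mathcal C}+H(G-\Phi_{\mathcal C})+(\Gamma_*^{-1}-\mathcal I^{-1})\Phi_{\mathcal C}.
$$
The first two terms are $O(1)$ in $L^2$ by (12) and (13). The third is $O(\sqrt m\eta)$ by Lemma A.7. So is the fourth, because $\bar w$ is independent of $\Phi_{\mathcal C}$. This proves the first bound in (11).

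**Covariance with the score.** The estimate $\check\beta$ uses only two epochs. We may therefore replace $\Phi$ in (11) by its part $\Phi^*$ in these epochs, for which $\|\Phi^*\|_3\le C\sqrt m$. Decompose
$$
m(\check\beta-\beta_0)=\Gamma_*^{-1}G+m\mathcal R,\qquad\mathcal R=\delta+H\Psi(b,\bar w)+(H-\Gamma_*^{-1})G/m .
$$
Since $B(\beta_0,\bar w)=\Gamma_*$, there is a deterministic bounded linear map $\mathcal L$ such that
$$
\Gamma_*^{-1}B(b,\bar w)=\mathrm{Id}+\mathcal L(\delta)+O(|\delta|^2+|\delta|\,\|\bar w-w_0\|).
$$
Lemmas A.5 and A.7, including $|E\delta|\le C/m$, now give
$$
E[\Gamma_*^{-1}G\Phi^{*\top}]=mE[\Gamma_*^{-1}B(b,\bar w)]=m\,\mathrm{Id}+O(\sqrt m\eta).
$$
The leading term cancels $E[\mathcal I^{-1}\Phi_{\mathcal C}\Phi^{*\top}]=m\,\mathrm{Id}$.

In $\mathcal R$, replace $G$ by $\Phi_{\mathcal C}$, apply (13), and then replace $\bar w$ by $w_0$ and $\xi$ by $\xi_0$. By (12), Lemmas A.5 and A.7, and Hölder's inequality, each step costs $O(\eta/m)$ in $L^{3/2}$. Hence
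$$
\|\mathcal R-\mathcal R_0\|_{3/2}\le C\eta/m,\qquad\mathcal R_0=\mathcal Q_{w_0}(\xi_0)+\mathcal H_{w_0}(\xi_0)\Phi_{\mathcal C}/m .
$$
It follows that $m|E(\mathcal R-\mathcal R_0)\Phi^{*\top}|\le C\sqrt m\eta$.

Finally, partition the two epochs into the disjoint pairs used by $\xi_0$ and the remaining singletons. The vectors $(\xi_0,\Phi_{\mathcal C}/m)$ and $\Phi^*$ are sums of centered contributions from these $O(m)$ independent groups. The contributions are bounded by $C/m$ and $C$, respectively. Since $\mathcal R_0$ is homogeneous quadratic in the first vector, a term of $E\mathcal R_0\Phi^{*\top}$ vanishes unless all three factors come from the same group. Thus $m|E\mathcal R_0\Phi^{*\top}|\le C$, which proves (11).

**Summing over cohorts.** The cohorts contain $N'=N-O(1)$ records, and
$$
N'(\tilde\beta-\beta_0)=\mathcal I^{-1}\Phi+\sum_{\mathcal C}\rho_{\mathcal C}.
$$
The epoch lengths grow geometrically up to constant factors, so
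$$
\sum_{\mathcal C}\sqrt m\,\eta\le C\Upsilon,\qquad\Upsilon=\log N+\sqrt N\epsilon .
$$
By (11),
$$
N'^2E(\tilde\beta-\beta_0)^{\otimes2}=N'\mathcal I^{-1}+O(\Upsilon^2).
$$
As $\mathcal I^{-1}\succeq c\,\mathrm{Id}$, the ideal estimator has deficiency $O(\log^2N+N\epsilon^2)$.

Its norm exceeds $N$ with probability $O(N^{-3})$, so the final reset adds at most $O(N^{-3})$ to the mean squared error in any direction. The exceptional event of Lemma A.8 adds $O(N^2\cdot N^{-8})$. Neither affects the deficiency bound.

Lastly, $\epsilon\le1/\log N$, so $\Upsilon=o(\sqrt N)$. Asymptotic normality follows from the central limit theorem for $\Phi$. The last cohort has $m\asymp N$, so Lemma A.5 and (12) give $\hat\Gamma\to\mathcal I$ in probability. ∎
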